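# How few node and hyperedge queries suffice? Nearly tight bounds for near-regular hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A query to a node or a hyperedge returns a whole list of identifiers. The higher-order random walk and its non-backtracking variant use only the length of this list and one random entry. In this study, we determine, up to logarithmic factors, how many queries can be saved on near-regular hypergraphs by reading the rest. The task is to estimate the average of a bounded node feature within $\varepsilon$ from a stationary seed. Node degrees agree within a factor $1+\delta\le2$, as do hyperedge sizes, and repeated hyperedges are allowed. The sampler knows the size parameters of the hypergraph, a bound $\tau$ on its relaxation time, and a bound $N$ on its Randić index, which equals $n/s$ for $n$ nodes and hyperedges of size $s$. We assume that $\tau$, $N$, and $1/\varepsilon$ exceed an absolute constant. Let $r=\tau/\varepsilon^2$ and $\varepsilon^{-2}\le N\le r$. Both walks need $\Omega(r)$ steps in the worst case, even for $\delta=0$. First, we design a sampler that makes $O(q_v)$ node queries and $O(q_e)$ hyperedge queries for any $q_v,q_e\le r$ satisfying
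$$\min(q_v,q_e)\ge\delta r\quad\text{and}\quad q_vq_e\min(q_v,q_e)\ge\Lambda Nr^2,$$
where $\Lambda$ is logarithmic in the size of the hypergraph. Second, we prove that both conditions are necessary for every adaptive sampler, up to constants and the factor $\Lambda$. Third, we deduce that the optimal total number of queries is $\delta r+N^{1/3}r^{2/3}$ up to logarithmic factors, and we give the corresponding formula outside the above range of $N$.

**Keywords:** Hypergraphs, random walk, hypergraph sampling, estimation, query complexity, lower bounds

## 1 Introduction

Many large hypergraphs, such as those formed by authors and publications, are accessible only through an interface that limits the number of requests. Nakajima, Kodakari, and Aida [1] modeled such an interface by two types of queries. A node query lists the hyperedges containing a node, and a hyperedge query lists the members of a hyperedge. They posed the problem of estimating node and hyperedge properties with as few queries as possible. They noted that the higher-order random walk (HO-RW) makes one query of each type per step, and they found numerically that a non-backtracking variant (NB-HO-RW) is often somewhat more accurate at the same cost. They left the sample complexity open.

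The closest earlier result concerns graphs. Chierichetti and Haddadan [2] proved that estimating a bounded average within $\varepsilon$ takes $\Theta(t_{\rm mix}\bar d/\varepsilon^2)$ queries in the worst case, where $t_{\rm mix}$ is the mixing time and $\bar d$ is the average degree. A random walk attains this bound. Their lower bound assumes $t_{\rm mix}=o(n/\bar d^{\,2})$, so it does not address the case in which the lists seen during one mixing time can cover the graph. Large hyperedges produce this case readily: $n/s$ hyperedges of size $s$ already contain $n$ identifiers.

Several methods exploit whole lists. They rewire the graph during the walk [3], merge known nodes into a super-node [4], or learn a core and search its periphery [5]. The guarantees in [5] depend on assumptions about that periphery. Whole lists also give provable savings in counting problems when uniformly random nodes are available [6]. Recent work on counting hyperedges likewise assumes uniform samples [7]. To our knowledge, neither the worst-case saving that whole lists offer a hypergraph crawler nor the rate of exchange between the two types of queries has been determined.

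In this study, we determine both for near-regular hypergraphs, assuming a stationary seed and known size parameters (Section 2.2.1). We make three contributions.

First, we design a walk on a randomly contracted hypergraph. On any hypergraph whose degrees and sizes are known before querying, it matches the variance of an incidence-graph walk of duration $T\ge N$ with about $N^{1/3}T^{2/3}$ queries, apart from a cost and a variance term determined by the number of samples (Theorem 1). On a regular uniform hypergraph, this knowledge consists of two numbers.

Second, we prove a lower bound for all adaptive samplers on near-regular hypergraphs, with repeated hyperedges allowed. In the parameter range stated in the abstract, it matches our sampler along the whole trade-off curve, up to a logarithmic factor (Theorem 2).

Third, we obtain the optimal total number of queries up to logarithmic factors (Theorem 3). The saving over HO-RW and NB-HO-RW can be polynomial on regular hypergraphs. It disappears in the worst case when degrees and sizes are uncertain by a constant factor.

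## 2 Methods

### 2.1 Hypergraph

Let $H$ be a connected hypergraph with a set $V$ of $n$ nodes and a set $E$ of $m$ hyperedges, each of size at least two. Distinct hyperedges may have the same members, as distinct publications may have the same authors. We refer to nodes and hyperedges as *items*. An *incidence* is a pair of a node and a hyperedge containing it, and the incidences are the edges of the bipartite *incidence graph*. Let $\Gamma(x)$ be the set of neighbors of item $x$ in this graph. Then $\ell(x)=|\Gamma(x)|$ is the degree of a node or the size of a hyperedge. Let $D$ be the number of incidences, and let $\pi(x)=\ell(x)/(2D)$.

We use two parameters. The first is the generalized Randić index [8]
$$R(H)=\sum_{(x,z)}\frac1{\ell(x)\ell(z)},$$
where a sum over $(x,z)$ always runs over incidences with $x\in V$ and $z\in E$. If every hyperedge has size $s$, then $R(H)=n/s$. If every node has degree $d$, then $R(H)=m/d$.

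The second is the relaxation time $\tau(H)$ of the incidence graph. It is the least number such that every real function $\phi$ on the items satisfies
$$\min_{c\in\mathbb R}\sum_x\ell(x)(\phi(x)-c)^2\le\tau(H)\,\mathcal D(\phi),\qquad \mathcal D(\phi)=\sum_{(x,z)}(\phi(x)-\phi(z))^2.\tag{1}$$
Equivalently, $1/\tau(H)$ is the least positive eigenvalue of $L$, the identity minus the transition matrix of the simple random walk on the incidence graph. Inner products are taken with respect to $\pi$, and all implied constants are absolute.

### 2.2 Sampling of nodes and hyperedges

#### 2.2.1 Problem definition

A *sampler* receives a seed node $x$ drawn with probability $\ell(x)/D$. We thus do not count any burn-in. The sampler may query the seed or any item that appeared in an earlier answer. A query to $x$ returns $\Gamma(x)$ and, if $x$ is a node, its feature $f(x)\in[0,1]$. The sampler may be randomized and adaptive, and its memory is unrestricted.

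For $\delta\in[0,1]$, let $\mathcal H=\mathcal H(N,\tau,\delta,\Lambda)$ be the class of hypergraphs satisfying:

1. $R(H)\le N$, $\tau(H)\le\tau$, and $\ln(200(n+m))\le\Lambda$;
2. for some $d$ and $s$, all degrees lie in $[d,(1+\delta)d]$ and all sizes lie in $[s,(1+\delta)s]$.

The sampler knows $n,m,D,d,s$ and the parameters of the class. We call it *$\varepsilon$-accurate* if, for every $H\in\mathcal H$ and every $f$, it estimates $\mu_v=\sum_{x\in V}f(x)/n$ within $\varepsilon$ with probability at least $9/10$.

Our walk needs less than condition 2. It needs only a *length bound* $w(x)$, available as soon as $x$ appears in an answer, such that
$$\ell(x)\le w(x)\le(1+\delta)\ell(x).\tag{2}$$
On $\mathcal H$, we take $w=(1+\delta)d$ for nodes and $w=(1+\delta)s$ for hyperedges. An interface that reports the degree or size of each listed item provides (2) with $\delta=0$ on every hypergraph.

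#### 2.2.2 Existing random walks

HO-RW moves from a node to a uniformly random incident hyperedge, and then to a uniformly random other member of that hyperedge. NB-HO-RW also avoids the previous hyperedge unless the node has degree one. Both walks preserve the uniform distribution on incidences (see Lemma 2 of [1] for NB-HO-RW).

The Dirichlet form of HO-RW is that of the two-step incidence-graph walk, with the term of each hyperedge $z$ multiplied by $\ell(z)/(\ell(z)-1)\in[1,2]$. Its spectral gap therefore lies between $1/\tau(H)$ and $4/\tau(H)$.

#### 2.2.3 Contracted random walk

Suppose that a walker is confined to a set $S$ of items. From the lists of a few random nodes of $S$, we can estimate how many members of each hyperedge lie in $S$, without querying that hyperedge. Subtracting from its known size bounds the number of members outside $S$. We can then query each hyperedge at a rate proportional to this bound. The same applies with nodes and hyperedges exchanged.

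We use the following estimator, whose logarithmic damping follows an idea of Catoni [9]. Given independent Poisson variables $P_z$ with means $\lambda_z$, and given $\eta>0$, let
$$\hat\ell_\eta(x,S)=\frac1\eta\sum_{z\in\Gamma(x)\cap S}P_z\ln\Big(1+\frac\eta{\lambda_z}\Big).$$
The lists of the items $z\in S$ with $P_z>0$ determine this quantity for all $x$ at once.

The walk has four parameters: a number $k$ of samples, a duration $T$, and target numbers $a$ and $b$ of node and hyperedge queries. We assume that
$$\delta\le\tfrac18,\qquad \delta T\le\min(a,b),\qquad\max(a,b)\le T,\qquad ab\min(a,b)\ge\Lambda NT^2.\tag{3}$$
Let $\theta=k/T$. For a node, set $\nu_x=aw(x)/D$ and $y_x=a/T$. For a hyperedge, set $\nu_x=bw(x)/D$ and $y_x=b/T$.

**Pieces.** Draw $\xi$ uniformly from $[1,2]$. Independently give each item $x$ a Poisson number $P_x$ of *tokens* with mean $\xi\nu_x$. An item with a token is *marked*. A *cluster* is a connected component, with at least two items, of the incidence graph restricted to the marked items. A cluster $C$ *claims* an item $x$ if
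$$\hat\ell_\eta(x,C)\ge\tfrac23w(x),\qquad\eta=3\Lambda/w(x).$$
The items claimed by one cluster form a *piece*, and each unclaimed item is a piece by itself. If no item is claimed twice, the pieces partition the items. We then write $\operatorname{out}(x)$ for the number of neighbors of $x$ outside its piece.

**Exit bounds.** Independently give each item $x$ a Poisson number of *probes* with mean $\nu_x$, and let $\hat\ell'$ be the estimator computed from the probes. For a claimed item $x$ in piece $S$, define
$$u(x)=(1+y_x)w(x)-\hat\ell'_{\eta'}(x,S),\qquad\eta'=\Lambda/(y_xw(x)).$$
For an unclaimed item, define $u(x)=\ell(x)$.

Tokens and probes are drawn when first needed, and all answers are stored. The *contracted random walk* proceeds as follows. Action 3 is an instance of thinning [10].

1. Query the seed. With probability $1/2$, let $z$ be the seed. Otherwise, let $z$ be a uniformly random hyperedge containing it.
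2. Query $z$. Find all clusters meeting $\Gamma(z)$ by breadth-first search through marked items, and compute their claims. This determines the piece $S$ containing $z$. Query the items of $S$ that have probes, and compute $u$ on $S$.
3. Choose $x\in S$ with probability proportional to $u(x)+\theta w(x)$, and query it. Then do one of the following.
   - With probability $\operatorname{out}(x)/(u(x)+\theta w(x))$, choose $z$ uniformly from $\Gamma(x)\setminus S$ and go to action 2.
   - With probability $\theta\ell(x)/(u(x)+\theta w(x))$, record $x$ as a sample. Stop if there are $k$ samples, and otherwise repeat action 3.
   - With the remaining probability, repeat action 3.

Let $\mathcal G$ be the event that no item is claimed twice and that $u(x)\ge\operatorname{out}(x)$ for all $x$. The procedure is well defined on $\mathcal G$, and we count the complement of $\mathcal G$ as a failure.

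If we use no tokens or probes, every piece is a single item. This *plain walk* needs no assumption (3) and makes $O(T+k)$ queries in expectation.

### 2.3 Estimation of node and hyperedge properties

The analysis rests on three lemmas, proved in Appendices A–C.

**Lemma 1.** *Fix $x$ and $S$. Let $j=|\Gamma(x)\cap S|$ and $v\ge\sum_{z\in\Gamma(x)}1/\lambda_z$. Then $\hat\ell=\hat\ell_\eta(x,S)$ satisfies, for all $h\ge0$,*
$$\Pr(\hat\ell\ge j+h)\le e^{-\eta h},\qquad j-\eta v/2\le\mathbb E\hat\ell\le j,\qquad\operatorname{Var}\hat\ell\le v.$$

**Lemma 2.** *Assume $R(H)\le N$, $\ln(200(n+m))\le\Lambda$, (2), and (3). Then $\Pr(\mathcal G)\ge0.99$. If $\mathrm{cut}$ is the number of incidences joining different pieces, then*
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{cut}]=O\Big(\frac{D\min(a,b)}T\Big),\quad \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x\in V}u(x)\Big]=O\Big(\frac{Da}T\Big),\quad\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x\in E}u(x)\Big]=O\Big(\frac{Db}T\Big).$$

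For a function $g$ on the items, let $\bar g=g-\mathbb E_\pi g$ and $\sigma^2(g)=2\langle\bar g,L^{-1}\bar g\rangle$. This is the asymptotic variance of $g$ for the continuous-time walk on the incidence graph, and $\sigma^2(g)\le2\tau(H)\operatorname{Var}_\pi g$.

**Lemma 3.** *Fix an outcome of $\xi$, the tokens, and the probes in $\mathcal G$, or consider the plain walk. In expectation, action 3 chooses item $x$ exactly $T(u(x)+\theta w(x))/(2D)$ times, and the walk changes piece $T\,\mathrm{cut}/D$ times. The samples $Z_1,\dots,Z_k$ form a stationary reversible Markov chain with distribution $\pi$. Its eigenvalues on mean-zero functions lie in $[0,\theta/(\theta+1/\tau(H))]$, and*
$$\operatorname{Var}\Big(\frac1k\sum_{j=1}^kg(Z_j)\Big)\le\frac{\operatorname{Var}_\pi g}k+\frac{\sigma^2(g)}T\quad\text{for every }g.\tag{4}$$

**Theorem 1.** *Let $H$ be any connected hypergraph with $R(H)\le N$ and $\ln(200(n+m))\le\Lambda$. Suppose that $D$, a stationary seed, and length bounds (2) are given, and that (3) holds. Conditional on an event of probability at least $0.99$, the contracted random walk returns samples with distribution $\pi$ that satisfy (4), using $O(a+k)$ node queries and $O(b+k)$ hyperedge queries in expectation.*

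*Proof.* In expectation, $O(a)$ nodes and $O(b)$ hyperedges in all of $H$ have tokens or probes. Each needs to be queried only once. Apart from two initial queries, every other query is a choice in action 3 or follows a change of piece. Lemmas 2 and 3 bound these. ∎

To estimate $\mu_v$ on $\mathcal H$, we set $T=k\tau$ and apply the ratio estimator of [1] to the sampled nodes:
$$\hat\mu_v=\sum_{j:Z_j\in V}\frac{f(Z_j)}{\ell(Z_j)}\Big/\sum_{j:Z_j\in V}\frac1{\ell(Z_j)}.$$
The error $\hat\mu_v-\mu_v$ is the ratio of the sample means of $g_1=d\,\mathbf 1_V(f-\mu_v)/\ell$ and $g_2=d\,\mathbf 1_V/\ell$. Both functions are bounded by one, so both sample means have variance at most $3/k$ by (4). Moreover, $\mathbb E_\pi g_1=0$ and $\mathbb E_\pi g_2=dn/(2D)\ge1/4$. Chebyshev's inequality, at deviations $\varepsilon/8$ and $1/8$, gives
$$\Pr(|\hat\mu_v-\mu_v|\le\varepsilon\mid\mathcal G)\ge0.99\quad\text{for }k=\lceil40000/\varepsilon^2\rceil.\tag{5}$$
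The sampled hyperedges estimate a hyperedge average in the same way.

## 3 Results

Throughout this section, $N$, $\tau$, and $1/\varepsilon$ exceed a sufficiently large absolute constant. We also assume $\Lambda\ge\ln(200(\tau/\varepsilon^2)^3)$, so that $\mathcal H$ admits hypergraphs with up to $(\tau/\varepsilon^2)^3$ items. We define
$$r=\tau\min(\varepsilon^{-2},N).$$

### 3.1 Hypergraphs with hidden exits

We describe an incidence graph in terms of *rows* and *columns*. Either side may later serve as the nodes. Let $\gamma=10^{-3}$. The parameters are an even number $B\ge32$, a prime $M$, integers $2\le d\le\gamma M$ and $J\ge1/\gamma$, and a multiple $t\ge J$ of $d(M-1)$. Let $h=Jt$. Every row will contain exactly $d$ columns.

For every even $B\ge4$, there is a cubic graph on $B$ vertices whose spectral gap is at least a positive absolute constant. This follows from [11] for large $B$, and any connected cubic graph serves for the remaining values. We place a block on each vertex of such a graph and a connector on each edge.

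A *block* has $M$ columns, indexed by $\mathbb Z_M$. A uniformly random ordered triple of distinct columns serves as its *gates*, one for each adjacent connector. The block has two kinds of rows.

- The *fixed rows* are the progressions $\{p,p+p',\dots,p+(d-1)p'\}$ for $p,p'\in\mathbb Z_M$ with $p'\ne0$, each repeated $h/(d(M-1))$ times. Each column lies in $h$ fixed rows. Each pair of columns lies in $h(d-1)/(M-1)$ of them, because two positions in a progression determine $p$ and $p'$.
- The *random rows* form a uniformly random zero–one matrix with $(Mh-3t)/d$ rows, row sums $d$, column sums $h-t$ at the gates, and column sums $h$ elsewhere. Such matrices exist: distribute the ones of successive columns cyclically over the rows.

A *connector* has $d$ columns and $2h-2t+2t/d$ *full rows*, each containing all of these columns. It also has $t$ *ports* for each of its two gates. A port is a row containing that gate and all but one of the connector's columns. Each of these columns is omitted by $2t/d$ ports.

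Every column now lies in exactly $2h$ rows, and we call this the *regular construction*. In the *padded construction*, the random matrix instead has $Mh/d$ rows and all column sums $h$, so that each gate lies in $2h+t$ rows. In both cases,
$$R(H)=B(M/d+3/2).\tag{6}$$

We say that a sampler *enters* a block or connector if it queries one of its items. The next two lemmas are proved in Appendices D and E.

**Lemma 4.** *Every outcome of either construction satisfies $\tau(H)\le C_1MJ$, where $C_1\ge1$ is an absolute constant.*

**Lemma 5.** *Suppose that a sampler starts from a uniformly random row and queries at most $\gamma BM$ columns. In the regular construction, suppose also that it queries at most $\gamma^3J^2BM/(2d)$ rows. Then it enters at most $B/2$ blocks with probability at least $1/2$.*

Give each block an independent fair label in $\{0,1\}$. Let $f$ equal this label on the nodes of the block, and let $f=0$ on the connectors. All blocks contain the same fraction of the nodes, and this fraction is at least $1/(2B)$ whichever side serves as the nodes.

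Given $H$ and everything the sampler has seen, the labels of the unentered blocks remain independent and fair. If there are at least $B/2$ such blocks, each possible value of $\mu_v$ has conditional probability at most $\sqrt{2/B}$. An interval of length $2\varepsilon$ contains at most $4\varepsilon B+1$ such values. For $32\le B\le\varepsilon^{-2}/4000$, the conditional probability of success is therefore at most
$$(4\varepsilon B+1)\sqrt{2/B}\le1/2.\tag{7}$$
For such $B$, a sampler satisfying the conclusion of Lemma 5 fails with probability at least $1/4$ on some instance.

### 3.2 Trade-off between node and hyperedge queries

**Lemma 6.** *Suppose that an $\varepsilon$-accurate sampler on $\mathcal H$ makes at most $q$ queries of one type and at most $q'$ of the other, where $1\le q'\le r$. Then*
$$q=\Omega\Big(r\max\big\{\delta,\ \min(1,\sqrt{N/q'})\big\}\Big).$$

*Proof.* Let the columns be the type with budget $q$. If the nodes are the columns, one extra row query turns a uniformly random row into a stationary seed. We may therefore assume that the sampler starts from a uniformly random row and queries at most $2q'$ rows.

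Let $\zeta=\min(1,\sqrt{N/q'})$ and $y=\max(\delta,\zeta)$. Since $q'\le\tau N$, we have $y\ge\tau^{-1/2}$. For a constant $C_2\ge1/\gamma$ fixed below, choose:

- $B$, the largest even number not exceeding $\min(\varepsilon^{-2},N)/4000$;
- $J=\lceil C_2/y\rceil$;
- a prime $M\in[\tau/(2C_1J),\tau/(C_1J)]$;
- $d=\max(2,\lceil2BM/N\rceil)$ and $t=\lceil r\rceil d(M-1)$.

Because $\tau/J\ge\sqrt\tau/(2C_2)$, the prime exists and is at least $4000$ when $\tau$ is large. Then $d/M\le2/M+2B/N\le\gamma$ and $t\ge\tau\ge J$, as required.

We use the padded construction if $\delta>\zeta$ and the regular construction otherwise. In the former case, the column lengths differ by a factor $1+1/(2J)\le1+\delta$. Equation (6) gives $R(H)\le N$, and Lemma 4 gives $\tau(H)\le\tau$. The number of items is at most $8BMh/d\le16B\tau^2r\le r^3$. Hence $H\in\mathcal H$.

We have $BM\ge c_1r/J$ with $c_1=1/(16000C_1)$, and $BM/d\ge\min(BM/2,N/4)$. In the regular case, $y=\zeta$ and $N/\zeta^2\ge q'$, so
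$$\frac{J^2BM}d\ge\min\Big(\frac{c_1rJ}2,\frac{J^2N}4\Big)\ge q'\min\Big(\frac{c_1C_2}2,\frac{C_2^2}4\Big).$$
We fix $C_2$ so that the last expression is at least $4q'/\gamma^3$. The row condition of Lemma 5 then holds. By Lemma 5 and (7), accuracy forces $q>\gamma BM\ge\gamma c_1ry/(2C_2)$. ∎

**Theorem 2.** *Let $\varepsilon^{-2}\le N\le r$ and $1\le q_v,q_e\le r$.*

*(a) If $\min(q_v,q_e)\ge\delta r$ and $q_vq_e\min(q_v,q_e)\ge\Lambda Nr^2$, then some $\varepsilon$-accurate sampler on $\mathcal H$ makes $O(q_v)$ node queries and $O(q_e)$ hyperedge queries.*

*(b) If an $\varepsilon$-accurate sampler on $\mathcal H$ makes at most $q_v$ node queries and $q_e$ hyperedge queries, then $\min(q_v,q_e)=\Omega(\delta r)$ and $q_vq_e\min(q_v,q_e)=\Omega(Nr^2)$.*

*Proof.* (a) Take $k$ as in (5) and $T=k\tau=\Theta(r)$. If $\delta>1/8$, both budgets exceed $r/8$, and the plain walk suffices. Otherwise, $a=q_vT/r$ and $b=q_eT/r$ satisfy (3). The term $k$ in Theorem 1 is absorbed because $\min(q_v,q_e)^2\ge Nr\ge\varepsilon^{-4}$. We stop the walk if either count exceeds 100 times the bound on its expectation. The total probability of failure is at most $0.04$.

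(b) Apply Lemma 6 with $q=\min(q_v,q_e)$ and $q'=\max(q_v,q_e)$. The first claim is immediate. If $q'\ge N$, then $q^2q'=\Omega(Nr^2)$. If $q'<N$, then $q=\Omega(r)$, so $q^2q'=\Omega(r^3)=\Omega(Nr^2)$. ∎

For example, let $\delta=0$ and $\Lambda N\le r$. Nakajima et al. [1] compare walks by their hyperedge queries when each makes $r$ node queries, and their best walks make $r$ hyperedge queries. With $O(r)$ node queries, Theorem 2 reduces this number to $O(\sqrt{\Lambda Nr})$. With at most $r$ node queries, every accurate sampler needs $\Omega(\sqrt{Nr})$ hyperedge queries.

### 3.3 Total number of queries

**Theorem 3.** *Let $Q$ be the least worst-case total number of queries of an $\varepsilon$-accurate sampler on $\mathcal H$, and let*
$$Q_0=\varepsilon^{-2}+\min\big\{r,\ \delta r+N^{1/3}r^{2/3}\big\}.$$
*Then $Q=\Omega(Q_0)$ and $Q=O(Q_0\Lambda^{1/3}\ln(1/\varepsilon))$. In contrast, HO-RW and NB-HO-RW need length $\Omega(r)$ to be $\varepsilon$-accurate, whatever estimator is applied and even when $\delta=0$. In the worst case, they then query $\Omega(r)$ distinct nodes in expectation.*

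*Proof. Lower bound.* If $Q\le r$, Lemma 6 with $q=q'=Q$ gives $Q=\Omega(\delta r)$ and $Q=\Omega(\min\{r,N^{1/3}r^{2/3}\})$. For the term $\varepsilon^{-2}$, take one hyperedge on $B=\lfloor\varepsilon^{-2}/4000\rfloor$ nodes with independent fair labels. Here $R(H)=\tau(H)=1$. The argument for (7), with each node treated as a block, gives $Q>B/2$.

*Upper bound.* Given $k$, set $T=k\tau$ and $a=b=\max\{\delta T,(\Lambda NT^2)^{1/3}\}$. Use the contracted walk if (3) holds and the plain walk otherwise. The expected cost, conditional on $\mathcal G$, is
$$O\big(k+\min\{T,\ \delta T+(\Lambda NT^2)^{1/3}\}\big).$$
If $\varepsilon^{-2}\le N$, we take $k$ as in (5).

If $\varepsilon^{-2}>N$, we use the samples to collect node identifiers. Since $N\ge R(H)\ge D/(4ds)$, every node $x$ satisfies $p:=\pi(\Gamma(x))\ge ds/(2D)\ge1/(8N)$. By Lemma 3, the transition matrix $\mathbf K$ of the samples satisfies
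$$0\le\langle\phi,\mathbf K\phi\rangle\le\tfrac12\langle\phi,\phi\rangle+\tfrac12(\mathbb E_\pi\phi)^2.$$
By the Cauchy–Schwarz inequality, its restriction to the complement of $\Gamma(x)$ has norm at most $1-p/2$. Hence $x$ lies in no sampled hyperedge with probability at most $(1-1/(16N))^{k-1}$.

For a suitable $k=O(N\ln(1/\varepsilon))$, the sampled hyperedges thus list all but a fraction $\varepsilon/2$ of the nodes with probability at least $0.99$. We then average $f$ over $O(\varepsilon^{-2})$ independent uniform choices among the listed nodes. The cost is as claimed because $N\le N^{1/3}r^{2/3}\le r$ in this case. In both cases, we impose a cutoff as in Theorem 2.

*Existing walks.* Take the regular construction from the proof of Lemma 6 with $\delta=0$ and $q'=r$, and let the rows be the nodes. Each incidence traversed by either walk is uniformly distributed. The incidences between gates and ports form a fraction at most $3Bt/(2hBM)=O(1/\tau)$ of all incidences. Entering a new block requires traversing one of them.

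For a small constant $c>0$, a walk of length at most $cr$ therefore enters at most $B/2$ blocks with probability at least $1/2$. By (7), it is not accurate. Finally, every hyperedge has $2h\ge4r$ members, so each of the first $r$ steps reaches a new node with probability at least $1/2$. ∎

In particular, fix $N$ and $\varepsilon$ and let $\delta=0$. On hypergraphs of size polynomial in $\tau$, the optimal cost is $\tau^{2/3}$ up to a logarithmic factor, whereas the existing walks need order $\tau$ queries even if they store their answers.

## 4 Conclusions

We determined, up to logarithmic factors, how far the query cost of HO-RW and NB-HO-RW can be reduced on near-regular hypergraphs. The trade-off has a simple interpretation. With $q_v$ node queries, one can estimate the fraction of each hyperedge that lies in the current piece to accuracy about $\sqrt{N/q_v}$. Exits that are smaller than this accuracy, or smaller than the uncertainty $\delta$ in the sizes, must in the worst case be sought by querying hyperedges directly.

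Our results have several limitations. The saving requires accurate length bounds and a walk longer than about $\Lambda R(H)$. We assumed a stationary seed and known parameters, did not optimize constants, and make no claim about performance on empirical data. Theorem 1 allows arbitrary degrees and sizes, but we proved matching bounds only on $\mathcal H$. Removing the logarithmic factors and including the cost of burn-in remain open.

## Appendix A: Proof of Lemma 1

The Poisson generating function gives $\mathbb E(1+\eta/\lambda_z)^{P_z}=e^\eta$. Hence $\mathbb Ee^{\eta\hat\ell}=e^{\eta j}$, and Markov's inequality gives the tail bound. For $p\ge0$, we have $p-p^2/2\le\ln(1+p)\le p$. The term of $z$ therefore has mean in $[1-\eta/(2\lambda_z),1]$ and variance at most $1/\lambda_z$. Summing over $z$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

It is known that few edges join different components of a subgraph obtained by sampling edges [12, 13]. We prove a statement of this kind for sampled items, in terms of $R(H)$.

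Let $\Delta=DN/\min(a,b)$, $v(x)=\sum_{z\in\Gamma(x)}1/\nu_z$, and $\omega(x)=\sum_{z\in\Gamma(x)}\nu_z$. The Cauchy–Schwarz inequality and the definition of $R(H)$ give
$$\frac1{\omega(x)}\le\frac{v(x)}{\ell(x)^2},\qquad\sum_{x\in V}\frac{v(x)}{\ell(x)}\le\frac{DN}b,\qquad\sum_{x\in E}\frac{v(x)}{\ell(x)}\le\frac{DN}a.\tag{8}$$
Let $\chi$ be the number of clusters, and let $\chi(x)$ be the number of clusters meeting $\Gamma(x)$. We use two elementary identities for a bounded function $F$ of the token vector $P$, at fixed $\xi$:
$$\frac{\mathrm d}{\mathrm d\xi}\mathbb E_\xi F(P)=\sum_x\nu_x\mathbb E_\xi[F(P+\mathbf e_x)-F(P)],\qquad \xi\nu_x\mathbb E_\xi F(P)=\mathbb E_\xi[P_xF(P-\mathbf e_x)].\tag{9}$$
Here $\mathbf e_x$ represents one token at $x$.

**Step 1: There are few clusters.** Let $Y_x=\sum_{z\in\Gamma(x)}P_z$, and consider $\sum_{(x,z)}P_xP_z/(Y_xY_z)$ with the convention $0/0=0$. Suppose that the nodes of a cluster $C$ carry $A$ tokens in total. Then $Y_z\le A$ for each hyperedge $z\in C$, so $C$ contributes at least
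$$\sum_{x\in C\cap V}\frac{P_x}A\sum_{z\in\Gamma(x)}\frac{P_z}{Y_x}=1.$$
Thus the sum is at least $\chi$.

The ratio $P_x/Y_z$ depends only on node tokens. Its mean is at most $\nu_x/\omega(z)$, because $P_x$ is binomial given $Y_z$. The ratio $P_z/Y_x$ depends only on hyperedge tokens and satisfies the analogous bound. By independence, the Cauchy–Schwarz inequality, and (8),
$$\mathbb E_\xi\chi\le\sum_{(x,z)}\frac{\nu_x\nu_z}{\omega(x)\omega(z)}\le\Big(\sum_{x\in V}\frac{\nu_x}{\omega(x)}\sum_{z\in E}\frac{\nu_z}{\omega(z)}\Big)^{1/2}\le\Big(\frac{9Na}{8b}\cdot\frac{9Nb}{8a}\Big)^{1/2}\le2N.$$

**Step 2: Few items are adjacent to two clusters.** Call $x$ a *birth site* if $\chi(x)=0$ and $x$ has a marked neighbor. Adding a token at $x$ changes $\chi$ by $\mathbf 1\{x\text{ is a birth site}\}-(\chi(x)-1)_+$.

If $x$ is a birth site for $P-\mathbf e_x$, then $P_x=1$, and the cluster of $x$ in $P$ is a star centered at $x$. A star has at most two centers. The second identity in (9) therefore gives $\sum_x\nu_x\Pr_\xi(x\text{ is a birth site})\le2\mathbb E_\xi\chi\le4N$. Integrating the first identity for $F=\chi$ over $\xi\in[1,2]$ yields
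$$\sum_x\nu_x\Pr(\chi(x)\ge2)\le\sum_x\nu_x\mathbb E(\chi(x)-1)_+\le4N+\mathbb E_1\chi\le6N.\tag{10}$$
In particular, $\sum_x\ell(x)\Pr(\chi(x)\ge2)\le6\Delta$.

**Step 3: Few incidences are split.** Call $(x,z)$ *split* if $\chi(x)=\chi(z)=1$ and the cluster $C$ meeting $\Gamma(x)$ differs from the cluster $C'$ meeting $\Gamma(z)$. Both $x$ and $z$ are then unmarked.

Adding a token at $z$ leaves $C$ unchanged and enlarges $C'$ by $z$ and possibly some nodes. Afterward, $\chi(x)=2$, and $z$ has one token and is the only member of its cluster in $\Gamma(x)$. In any configuration with $\chi(x)=2$, at most two members of $\Gamma(x)$ have this property. By (9),
$$\sum_{z\in\Gamma(x)}\nu_z\Pr((x,z)\text{ is split})\le2\Pr(\chi(x)=2).$$
Together with (10), this gives $\sum_{(x,z)}\nu_x\nu_z\Pr((x,z)\text{ is split})\le12N$. We also have $\sum_{(x,z)}1/(\nu_x\nu_z)\le D^2N/(ab)$. By the Cauchy–Schwarz inequality, the expected number of split incidences is at most $4\Delta$.

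**Step 4: Few items are unclaimed.** Let $\eta=3\Lambda/w(x)$, and let $I$ be the set of marked items with no marked neighbor. Suppose that $x$ is unclaimed and $\chi(x)\le1$. The clusters then contribute less than $2w(x)/3\le3\ell(x)/4$ to $\hat\ell_\eta(x,V\cup E)$. Hence
$$\hat\ell_\eta(x,V\cup E)<5\ell(x)/6\qquad\text{or}\qquad\hat\ell_\eta(x,I)>\ell(x)/12.$$

The first event has probability at most $144\Lambda v(x)/\ell(x)^2$. If $\eta v(x)/2\le\ell(x)/12$, this follows from Lemma 1 and Chebyshev's inequality. Otherwise, the bound exceeds one.

For the second event, fix $\xi$. An item $z$ has no marked neighbor with probability at most $e^{-\omega(z)}\le1/\omega(z)$, independently of $P_z$. Thus $\sum_x\mathbb E\hat\ell_\eta(x,I)\le\sum_z\ell(z)/\omega(z)\le2\Delta$. Markov's inequality, (8), and Step 2 now give
$$\sum_x\ell(x)\Pr(x\text{ is unclaimed or }\chi(x)\ge2)=O(\Lambda\Delta).$$

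**Step 5: The cut.** If $x$ is claimed twice, then $\hat\ell_\eta(x,V\cup E)\ge\ell(x)+w(x)/3$. By Lemma 1, this has probability at most $e^{-\Lambda}$. The event $\mathcal G_0$ that no item is claimed twice therefore has probability at least $1-1/200$.

On $\mathcal G_0$, an incidence joining different pieces is split, or has an unclaimed endpoint, or has an endpoint $x$ with $\chi(x)\ge2$. Hence $\mathbb E[\mathbf 1_{\mathcal G_0}\mathrm{cut}]=O(\Lambda\Delta)$. This is $O(D\min(a,b)/T)$, because (3) implies $\min(a,b)^2\ge\Lambda NT$.

**Step 6: The exit bounds.** Fix $\xi$ and tokens in $\mathcal G_0$. For a claimed item $x$ in piece $S$, write $j=\ell(x)-\operatorname{out}(x)$ and $\hat\ell'=\hat\ell'_{\eta'}(x,S)$. If $u(x)<\operatorname{out}(x)$, then $\hat\ell'>j+y_xw(x)$, which has probability at most $e^{-\Lambda}$. A union bound gives $\Pr(\mathcal G)\ge0.99$.

Next, $u(x)_+\le u(x)+(\hat\ell'-j)_+$. Integrating the tail bound in Lemma 1 gives $\mathbb E(\hat\ell'-j)_+\le1/\eta'\le y_xw(x)$. Since $w(x)-\ell(x)\le y_x\ell(x)$ by (3), Lemma 1 yields
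$$\mathbb Eu(x)_+\le\operatorname{out}(x)+4y_x\ell(x)+\frac{\Lambda v(x)}{2y_x\ell(x)}.$$
This also holds for unclaimed items, for which $u(x)=\operatorname{out}(x)$. By (8), the sum over all nodes is at most
$$\mathrm{cut}+\frac{4Da}T+\frac{\Lambda TDN}{2ab}\le\mathrm{cut}+\frac{5Da}T,$$
where we used $a^2b\ge\Lambda NT^2$. Averaging over $\mathcal G_0$ and applying Step 5 proves the bound for nodes. The bound for hyperedges is symmetric. ∎

## Appendix C: Proof of Lemma 3

Write $\ell(S)=\sum_{x\in S}\ell(x)$. For the analysis only, perform action 3 in continuous time at rate $\sum_{x\in S}(u(x)+\theta w(x))/\ell(S)$ while the walk is in piece $S$. The walk then crosses each incidence leaving $S$ at rate $1/\ell(S)$. It records each $x\in S$ at rate $\theta\ell(x)/\ell(S)$.

Let $\Pi$ be the orthogonal projection onto functions that are constant on pieces. The current piece is a reversible chain with generator $-\bar L$, where $\bar L=\Pi L\Pi$ acts on the range of $\Pi$. Action 1 starts this chain in its stationary distribution $\ell(S)/(2D)$.

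The total recording rate is $\theta$ in every piece. The recording times therefore form a Poisson process independent of the chain of pieces, and the $k$-th time has mean $T$. The expected time spent in $S$ is thus $T\ell(S)/(2D)$. Multiplying by the rates gives both expected counts.

The samples form a stationary chain with transition matrix $\mathbf K=\theta(\theta+\bar L)^{-1}\Pi$, which is self-adjoint. The operators $\bar L$ and $L$ have the same quadratic form on the range of $\Pi$. This gives the eigenvalue bound. For mean-zero $g$, it also gives
$$\langle\Pi g,\bar L^{-1}\Pi g\rangle=\sup_{\phi=\Pi\phi}\big(2\langle g,\phi\rangle-\langle\phi,L\phi\rangle\big)\le\langle g,L^{-1}g\rangle.$$
Since $\mathbf K$ is positive semidefinite, $k$ times the variance in (4) is at most
$$\langle g,g\rangle+2\sum_{j\ge1}\langle g,\mathbf K^jg\rangle=\langle g,g\rangle+2\theta\langle\Pi g,\bar L^{-1}\Pi g\rangle\le\langle g,g\rangle+\theta\sigma^2(g).$$
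Dividing by $k=\theta T$ proves (4). ∎

## Appendix D: Proof of Lemma 4

Fix $\phi$. For a block or connector $A$, let $\phi_A$ be the mean of $\phi$ over its columns. Let $\mathcal D_A$ be the part of $\mathcal D=\mathcal D(\phi)$ contributed by the incidences of its rows.

A row $x$ contributes at least $d^{-1}\sum_{\{z,z'\}\subseteq\Gamma(x)}(\phi(z)-\phi(z'))^2$. Summing over the fixed rows of a block, or over the at least $h$ full rows of a connector, gives
$$\sum_{\text{columns }z\text{ of }A}(\phi(z)-\phi_A)^2\le2\mathcal D_A/h.\tag{11}$$

Let $\alpha$ be the gate joining block $A$ to connector $A'$. For each port $x$ of $\alpha$, choose a column $z$ of $A'$ contained in $x$. Then
$$(\phi(\alpha)-\phi_{A'})^2\le3\big[(\phi(\alpha)-\phi(x))^2+(\phi(x)-\phi(z))^2+(\phi(z)-\phi_{A'})^2\big].$$
Averaging over the $t$ ports and using (11), we bound the left-hand side by $9\mathcal D_{A'}/t$. Equation (11) also gives $(\phi(\alpha)-\phi_A)^2\le2\mathcal D_A/t$. The sum of $(\phi_A-\phi_{A'})^2$ over all adjacent blocks and connectors is therefore $O(\mathcal D/t)$.

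Let $c$ be the mean of $\phi_A$ over the blocks. The spectral gap of the cubic graph gives $\sum_A(\phi_A-c)^2=O(\mathcal D/t)$ for the blocks, and the same bound follows for the connectors. With (11), we obtain
$$\sum_{\text{columns }z}(\phi(z)-c)^2=O(M\mathcal D/t).$$

For a row $x$ and a column $z\in\Gamma(x)$, we have $(\phi(x)-c)^2\le2(\phi(x)-\phi(z))^2+2(\phi(z)-c)^2$. Every column lies in at most $3h$ rows, so
$$\sum_x\ell(x)(\phi(x)-c)^2\le2\mathcal D+9h\sum_{\text{columns }z}(\phi(z)-c)^2=O(MJ\,\mathcal D).$$
This proves (1), and in particular that $H$ is connected. ∎

## Appendix E: Proof of Lemma 5

Call a gate *found* if it is queried before any of its ports, and let $F$ be the number of found gates. A connector not containing the seed can be entered only after one of its gates is found. A block not containing the seed can be entered only after an adjacent connector is entered. At most $2F+3$ blocks are therefore entered.

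It suffices to prove $\mathbb EF\le0.06B$. Indeed, we then have $F<B/8$ with probability at least $1/2$, and $B/4+3\le B/2$. Let $q$ and $q'$ denote the column and row budgets in the lemma.

**The regular construction.** Let $K=\lfloor(\gamma J)^2\rfloor\ge(\gamma J)^2/2$. Call a column *touched* once it has been queried or $K$ distinct queried rows contain it. At most $q+q'd/K$ columns are ever touched.

Fix a block and an adjacent connector, and let $\alpha$ be the corresponding gate. For the analysis only, choose a column $\beta$ uniformly among the $M-3$ non-gates of the block, independently of the sampler. We compare $\alpha$ and $\beta$ by resampling two columns, a device used for sampling matrices with fixed margins [14].

Condition on the unordered pair $\{\alpha,\beta\}=\{z_0,z_1\}$ and on all other columns of the block. Condition also on its other two gates, all other blocks, the labels, the seed, and the sampler's random choices. These data determine how many of $z_0,z_1$ each random row of the block contains.

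Let $W$ be the set of these rows that contain exactly one of the two columns, and write $|W|=2n_0+t$. By symmetry, each of $z_0,z_1$ is the gate with conditional probability $1/2$. Given which is the gate, it lies in a uniformly random subset of $n_0$ rows of $W$, and the other column lies in the remaining $n_0+t$.

Before this conditioning, the expected number of random rows containing both $\alpha$ and $\beta$ is at most $h(d-1)/(M-3)\le2\gamma h$. This number equals $h-t-n_0$, and $t\le h/4$. Markov's inequality gives
$$\Pr(n_0<h/2)\le8\gamma.\tag{12}$$

Suppose that $n_0\ge h/2$. Stop the sampler as soon as $z_0$ or $z_1$ is touched or a port of $\alpha$ is queried. Withhold the last answer if that query is to $z_0$, $z_1$, or such a port. Let $\mathbb P_i$ be the law of the stopped transcript when $z_i$ is the gate.

Only the answers for rows of $W$ are undetermined by the conditioning, and at most $2K$ distinct such rows are queried. Whichever new row of $W$ the sampler selects, its answer is a draw without replacement from an urn. The initial composition of the urn is $(n_0,n_0+t)$ under $\mathbb P_0$ and $(n_0+t,n_0)$ under $\mathbb P_1$.

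The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Each draw therefore contributes at most $t^2/(n_0-2K)^2\le16/J^2$, where we used $2K\le h/4$. The chain rule and Pinsker's inequality give
$$\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le4\sqrt K/J\le4\gamma.$$

Let $\mathcal A_i$ be the event that $z_i$ is touched at the stop. The gate is touched at the stop with conditional probability $(\mathbb P_0(\mathcal A_0)+\mathbb P_1(\mathcal A_1))/2$. For $\beta$, the corresponding probability is $(\mathbb P_1(\mathcal A_0)+\mathbb P_0(\mathcal A_1))/2$. These differ by at most $4\gamma$.

If $\alpha$ is found, then one of the two columns is touched at the stop. Removing the conditioning and using (12), we obtain
$$\Pr(\alpha\text{ is found})\le2\Pr(\beta\text{ is ever touched})+12\gamma.$$
Given $H$ and the sampler's entire run, $\beta$ is uniform among at least $M/2$ columns of its block. Summing over the three gates of every block gives
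$$\mathbb EF\le\frac{12}M\Big(q+\frac{q'd}K\Big)+36\gamma B\le60\gamma B=0.06B.$$

**The padded construction.** Call a column touched only if it is queried, and use the same conditioning and stopping rule. The random matrix is now independent of the gates, so $\mathbb P_0=\mathbb P_1$ however many rows are queried. Hence $\Pr(\alpha\text{ is found})\le2\Pr(\beta\text{ is queried})$, and $\mathbb EF\le12q/M\le0.06B$. ∎
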